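\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\bnu}{\bar\nu}

\title{Sharp Ensemble Sizes for Random Partition-Based Models\\ under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembling protects partition-based regression against covariate shift, but the number of partitions required has been bounded only for one family of shifts on the line. We determine the worst-case risk of the STIT kernel estimator over all shifts with integrated transfer exponent $\gamma$, in every dimension, up to constants that are free of the sample size, the lifetime, and the ensemble size $M$. The estimator is minimax-optimal exactly when $M$ exceeds $\gamma$ and stays bounded. Smaller ensembles lose a power of the sample size, or a logarithm when $M=\gamma$. Very large ensembles, including the limiting Laplace kernel, lose a logarithmic factor that we identify. For a uniform target we find the exact threshold as well, and it depends on the directions of the cuts. With Lipschitz regression functions in dimension $d$, Mondrian partitions need $M>\gamma-d+1$, while isotropic partitions need only $M>\gamma/d$.
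\end{abstract}

\section{Introduction}

Under covariate shift, a model is trained on features from a source distribution and tested on features from a target distribution, while the regression function stays the same. The difficulty of this problem is measured by transfer exponents \cite{KM,PMW,GK}. When the integrated transfer exponent is $\gamma$, the minimax rate for $\beta$-H\"older regression is $n^{-2\beta/(2\beta+\gamma)}$, and a local average over balls attains it \cite{PMW}.

Clemens-Sewall and O'Reilly \cite{CO} carried this theory over to kernel estimators built from $M$ random partitions, in particular Mondrian and other STIT partitions. Their risk bound (Theorem 2 in \cite{CO}) has a bias term that grows like $\log^{2\beta}M$, and a variance term equal to $M/n$ times a new partition-based discrepancy. It gives the minimax rate provided that this discrepancy can be controlled. They control it for one family of shifts: $d=1$, a uniform target, and a source density proportional to $x^\alpha$, for which $\gamma=\alpha$. There, $M\ge\alpha+2$ partitions suffice, and the discrepancy is infinite if $M\le\alpha$ (Propositions 4 and 3 in \cite{CO}). Their results do not say how many partitions other shifts require, or whether a small ensemble really has a larger risk. They also point out that the behavior of the limit $M=\infty$ is unknown.

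We answer these questions. Theorem~\ref{tm:exact} gives matching upper and lower bounds on the worst-case risk for all $n$, all lifetimes $\lambda\ge1$, and all $M\le\infty$. It holds for every STIT tessellation in every dimension, and its only assumption on the shift is the ordinary integrated transfer exponent. The factor $M$ in the variance can be removed. The logarithm in the bias cannot, although it stops growing at $M=\lambda$. As a result, the minimax rate is attained if and only if $\gamma<M=O(1)$.

When the target is uniform on the cube, fewer partitions may suffice. Theorem~\ref{tm:uniform} gives the exact threshold for Mondrian and for isotropic partitions. For severe shifts and $\beta>1/2$, the two thresholds differ by a factor of about $d$. Finally, Proposition~\ref{pr:example} settles the example of \cite{CO} for every $M$.

\subsection{Earlier Work on Small Cells and Ensembles}

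Without shift, Mondrian and STIT forests are minimax-optimal \cite{MGS,OT}. The kernel version of a forest is studied in \cite{Scornet}, and its Laplace limit for Mondrian partitions in \cite{Balog}. Unusually small cells are a known obstacle to inference \cite{CKU} and to deviation bounds \cite{BPS}. The idea that each additional partition buys one more inverse moment of the cell size comes from the one-dimensional calculation in \cite{CO}. In stochastic geometry, Bonnet \cite{Bonnet} and Schneider \cite{Schneider} showed that small typical cells tend to be simplices when the directional distribution is absolutely continuous. The exponent $d+1$ in our Lemma~\ref{lm:thin} reflects the same phenomenon. We need a version for the zero cell cut by a fixed half-space, so we prove that lemma directly.

\subsection{Notation}

The source $\nu$ and the target $\mu$ are probability measures on $Q=[0,1]^d$. The norm is Euclidean, $B(x,r)$ is an open ball, and $|W|$ is the volume of $W$. Among $n\ge2$ training points, $n_\nu$ come from the source and $n_\mu=n-n_\nu$ from the target. We put $\bnu=(n_\nu\nu+n_\mu\mu)/n$.

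Unless we say otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the model parameters $d,\phi,\beta,\gamma,K,L,F,\sigma$ introduced below. They do not depend on $n$, $M$, or $\lambda$.

For $\theta\in(0,\infty]$, let $\Psi_\theta(z)=1$ when $z\ge1$. When $0<z<1$, let
\[
\Psi_\theta(z)=\begin{cases} z^\theta & \theta<1,\\ z\log(e/z) & \theta=1,\\ z & \theta>1.\end{cases}
\]
Splitting the integral at $t=z^{1/a}$ shows that, for $a,q>0$ and $t_0\in(0,1]$,
\begin{equation}\label{ln:psi}
\int_0^{t_0}\bigl(1\wedge zt^{-a}\bigr)\,t^{q-1}\,dt\asymp\Psi_{q/a}(z),
\end{equation}
with constants depending on $a,q,t_0$.

\subsection{Related Work on Covariate Shift Discrepancies}

The following quantity is due to Pathak, Ma, and Wainwright \cite{PMW}. It refines the transfer exponent of \cite{KM}, and its name comes from \cite{GK}.

\begin{definition}
Let $\rho_r=\int\mu(dx)/\bnu(B(x,r))$. The pair $(\bnu,\mu)$ has \emph{integrated transfer exponent} $\gamma>0$, with constant $K$, if $\rho_r\le Kr^{-\gamma}$ for $0<r\le1$.
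\end{definition}

As in \cite{PMW,CO}, optimality refers to the worst case over all pairs with a given exponent. For a particular pair, other estimators may converge faster \cite{SZ,Zam}.

\subsection{Background on STIT Tessellations}

A STIT tessellation \cite{NW} is specified by a lifetime $\lambda$ and a directional distribution $\phi$, which is an even probability measure on $\mathbb S^{d-1}$ whose support spans $\R^d$. We take $\lambda\ge1$ throughout. The \emph{Mondrian} case is the uniform distribution on $\{\pm e_1,\dots,\pm e_d\}$. For $d\ge2$, we call $\phi$ \emph{diffuse} if it has a bounded density on the sphere. The isotropic tessellation is the main example.

We use one known fact: the cell $Z_x$ containing $x$ has the law of the corresponding cell of a Poisson hyperplane tessellation \cite[Section 2.3]{OT}. Explicitly,
\begin{equation}\label{ln:cell}
Z_x\overset{d}{=}x+\lambda^{-1}Z,\qquad Z=\bigcap_{(u,\tau)\in\eta}\{y:\langle u,y\rangle<\tau\},
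\end{equation}
where $\eta$ is a Poisson process on $\mathbb S^{d-1}\times(0,\infty)$ with intensity $\phi(du)\,d\tau$. (Our $\lambda$ is twice that of \cite{OT}.) By stationarity, cell boundaries almost surely carry no mass under any fixed measure, so we ignore them. Three properties follow from \eqref{ln:cell}.

\begin{itemize}
\item[(Z1)] The distance from $0$ to the boundary of $Z$ is a unit exponential variable.
\item[(Z2)] $\Prob[y\in Z]=e^{-\|y\|_\phi}$, where $\|y\|_\phi=\int\langle u,y\rangle_+\,\phi(du)$ satisfies $c_\phi\|y\|\le\|y\|_\phi\le\|y\|/2$ for some $c_\phi>0$.
\item[(Z3)] For independent copies $Z^1,\dots,Z^M$ and $0<q\le4$, we have $\E[\max_m\sup_{y\in Z^m}\|y\|^q]\lesssim\log^q(eM)$.
\end{itemize}

Property (Z3) is essentially Lemma 2 in \cite{CO}. We recall a short reason, which we will need again. If distinct unit vectors $v_1,\dots,v_N$ positively span $\R^d$, then by compactness they have disjoint neighborhoods $O_i$ in the sphere such that
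\begin{equation}\label{ln:span}
\max_i\langle u_i,y\rangle\ge c\|y\|\qquad\text{for all }y\in\R^d\text{ and all choices }u_i\in O_i.
\end{equation}
Take a basis in $\supp(\phi)$ together with its negative. The radius of $Z$ is then at most a constant times the largest of $2d$ exponential variables, and (Z3) follows.

\subsection{Organization}

Section~\ref{sc:discrepancy} introduces a weighted discrepancy, and Section~\ref{sc:general} bounds the risk in terms of it. Section~\ref{sc:stit} gives the exact worst-case risk. Section~\ref{sc:uniform} treats uniform targets and the polynomial example. The longer proofs follow the conclusion.

\section{A Weighted Partition-based Discrepancy}\label{sc:discrepancy}

Let $Z_x^m$ be the cell containing $x$ in the $m$th of $M$ independent, identically distributed partitions, and let $U_x=\bigcup_m Z_x^m$. The ensemble defines the kernel
\[
k(x,y)=\frac1M\sum_{m=1}^M\mathbf 1_{y\in Z_x^m}\quad(M<\infty),\qquad k(x,y)=\Prob[y\in Z_x]\quad(M=\infty).
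\]
For STIT partitions the limit is $e^{-\lambda\|x-y\|_\phi}$, which is the Laplace kernel in the Mondrian case.

\begin{definition}
The \emph{local mass} and the \emph{local spread} at $x$ are
\[
p(x)=\int k(x,y)\,\bnu(dy),\qquad b(x)=\frac1{p(x)}\int k(x,y)\|y-x\|^{2\beta}\,\bnu(dy),
\]
where $0/0=0$. The \emph{weighted discrepancy} is $\Delta=\E[1\wedge(np(X))^{-1}]$, where $X\sim\mu$ is independent of the partitions.
\end{definition}

The discrepancy of \cite{CO} uses $\bnu(U_x)$ where we use $p(x)$. The two satisfy $\bnu(U_x)/M\le p(x)\le\bnu(U_x)$. Keeping the weights is what allows bounds that are uniform in $M$.

For uniform targets, the next lemma converts the assumption on balls into a bound for arbitrary convex sets. A thin set is penalized through its inradius, but it is credited for all of its volume.

\begin{lemma}\label{lm:convex}
Let $\mu$ be uniform on $Q$, and suppose $\rho_r\le Kr^{-\gamma}$ for $r\le1$. Let $W$ be a bounded open convex set with inradius $s(W)$, and let $G=\{x:x+W\subseteq Q\}$. Then
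\[
\int_G\frac{dx}{\bnu(x+W)}\lesssim V(W):=\frac{s(W)^{d-\gamma}}{|W|}.
\]
\end{lemma}

\begin{proof}
We may assume $G\ne\varnothing$, so that $s=s(W)\le1$. Choose $B(v,s)\subseteq W$ and put $W'=(v+W)/2$. By convexity, $B(y,s/2)\subseteq W$ for every $y\in W'$. Fubini's theorem gives
\[
\int_{W'}\bnu(B(x+y,s/2))\,dy\le|B(0,s/2)|\;\bnu(x+W).
\]
By the Cauchy--Schwarz inequality,
\[
\frac1{\bnu(x+W)}\le\frac{|B(0,s/2)|}{|W'|^2}\int_{W'}\frac{dy}{\bnu(B(x+y,s/2))}.
\]
Integrate over $x\in G$. Since $x+y\in Q$, the result is at most $|B(0,s/2)|\,\rho_{s/2}/|W'|$, and $|W'|=2^{-d}|W|$.
\end{proof}

\section{Risk Bounds for General Partition-based Kernel Estimators}\label{sc:general}

Put $S=\sum_ik(x,X_i)$ and $w_i=k(x,X_i)/S$. The estimator is $\hat f(x)=\sum_iw_iY_i$, with $\hat f(x)=0$ if $S=0$. For finite $M$ this is the estimator of \cite{CO}. Its risk is $\Risk=\E[(\hat f(X)-f^*(X))^2]$, where $X\sim\mu$.

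\begin{hypothesis}[Sampling]\label{as:sampling}
The pairs $(X_i,Y_i)$, the partitions, and the test point are mutually independent. Of the features $X_i$, exactly $n_\nu$ have law $\nu$ and the others have law $\mu$.
\end{hypothesis}

\begin{hypothesis}[Regression Function and Noise]\label{as:regression}
For every $i$, $\E[Y_i\mid X_i]=f^*(X_i)$ and $\operatorname{Var}(Y_i\mid X_i)\le\sigma^2$. On $Q$, we have $|f^*|\le F$ and $|f^*(x)-f^*(y)|\le L\|x-y\|^\beta$. Here $\beta\in(0,1]$ and $\sigma,F,L>0$.
\end{hypothesis}

\begin{theorem}\label{tm:pointwise}
Adopt Hypotheses \ref{as:sampling} and \ref{as:regression}. For every $M\le\infty$ and $x\in Q$,
\begin{equation}\label{ln:upper}
\E[(\hat f(x)-f^*(x))^2]\le2L^2\,\E[b(x)]+(16F^2+6\sigma^2)\,\E\Bigl[1\wedge\frac1{np(x)}\Bigr].
\end{equation}
Conversely, if $M<\infty$, $n_\mu=0$, $f^*\equiv F$, and the noise is $N(0,\sigma^2)$, then
\begin{equation}\label{ln:lower}
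\E[(\hat f(x)-f^*(x))^2]\ge\frac{F^2\wedge\sigma^2}{2}\,\E\Bigl[1\wedge\frac1{n\nu(U_x)}\Bigr].
\end{equation}
\end{theorem}

The proof, in Section~\ref{sc:proof_pointwise}, is the usual calculation for local averages \cite{Gyorfi,PMW}. Integrating \eqref{ln:upper} gives $\Risk\lesssim\E[b(X)]+\Delta$. The work lies in evaluating these two terms.

\section{Exact Convergence Rates for STIT Kernel Estimators}\label{sc:stit}

Let $\mathcal D_\gamma$ be the class of all models that satisfy Hypotheses \ref{as:sampling} and \ref{as:regression} and in which $(\bnu,\mu)$ has integrated transfer exponent $\gamma$ with constant $K$. Upper bounds hold for every $K$. For lower bounds we assume that $K$ exceeds a constant depending only on $d$ and $\gamma$, and we use only models with $n_\mu=0$ and $N(0,\sigma^2)$ noise. The minimax rate over $\mathcal D_\gamma$ is
\[
r_n=n^{-2\beta/(2\beta+\gamma)};
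\]
see \cite{PMW} and Remark~\ref{rk:minimax}.

\begin{theorem}\label{tm:exact}
For every $d\ge1$, $\gamma>0$, and directional distribution $\phi$,
\[
\sup_{\mathcal D_\gamma}\Risk\;\asymp\;\left(\frac{\log\bigl(e(M\wedge\lambda)\bigr)}{\lambda}\right)^{2\beta}+\Psi_{M/\gamma}\Bigl(\frac{\lambda^\gamma}{n}\Bigr),
\]
uniformly over $n\ge2$, $\lambda\ge1$, and $M\in\{1,2,\dots,\infty\}$.
\end{theorem}

The proof is in Section~\ref{sc:proof_exact}. Tuning the lifetime gives the best rate available at each ensemble size.

\begin{corollary}\label{cr:rates}
Uniformly over $n$ and $M$,
\[
\inf_{\lambda\ge1}\,\sup_{\mathcal D_\gamma}\Risk\asymp
\begin{cases}
n^{-\frac{2\beta M}{\gamma(2\beta+M)}} & M<\gamma,\\[4pt]
\bigl(n^{-1}\log n\bigr)^{\frac{2\beta}{2\beta+\gamma}} & M=\gamma,\\[4pt]
\bigl(n^{-1}\log^\gamma(e(M\wedge n))\bigr)^{\frac{2\beta}{2\beta+\gamma}} & \gamma<M\le\infty.
\end{cases}
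\]
In particular, a sequence of ensemble sizes $M_n$ can attain the rate $r_n$ if and only if it is eventually bounded and larger than $\gamma$.
\end{corollary}

\begin{proof}
If $M\le\gamma$, the first term of Theorem~\ref{tm:exact} has the order of the decreasing function $\lambda^{-2\beta}$, and the second term is nondecreasing in $\lambda$. They balance at $\lambda=n^{M/(\gamma(2\beta+M))}$ when $M<\gamma$, and at $\lambda=(n/\log n)^{1/(2\beta+\gamma)}$ when $M=\gamma$.

If $M>\gamma$, put $\ell=\log(e(M\wedge n))$. The choice $\lambda=(n\ell^{2\beta})^{1/(2\beta+\gamma)}$ gives the upper bound. For the lower bound, a lifetime below $n^{1/(4\beta+2\gamma)}$ makes the first term at least $\sqrt{r_n}$, which dominates the stated rate. Every other lifetime has $\log(e(M\wedge\lambda))\gtrsim\ell$, and we minimize $(\ell/\lambda)^{2\beta}+(1\wedge\lambda^\gamma/n)$.
\end{proof}

The Laplace kernel therefore misses the minimax rate by exactly the factor $(\log n)^{2\beta\gamma/(2\beta+\gamma)}$. The loss arises when a heavy part of the source lies at distance about $\log(\lambda)/\lambda$ from the test point. The tail of the kernel reaches that part, which then outweighs the nearby data. A doubling condition excludes this situation.

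\begin{proposition}\label{pr:doubling}
Consider a model in $\mathcal D_\gamma$ such that $\bnu(B(x,2r))\le D\,\bnu(B(x,r))$ for all $x\in\supp(\mu)$ and $r>0$. Then $\Risk\lesssim\lambda^{-2\beta}+\Psi_{M/\gamma}(\lambda^\gamma/n)$ for all $M\le\infty$, with a constant that also depends on $D$.
\end{proposition}

This is proved along with Theorem~\ref{tm:exact}.

\section{STIT Kernel Estimators with a Uniform Target}\label{sc:uniform}

The lower bounds in Theorem~\ref{tm:exact} use a target concentrated at one point. We now consider the subclass $\mathcal U_\gamma\subset\mathcal D_\gamma$ in which $\mu$ is uniform on $Q$. We take $\gamma>d$, since $\gamma=d$ is the exponent without shift. The minimax rate over $\mathcal U_\gamma$ is still $r_n$ (Remark~\ref{rk:minimax}).

\begin{theorem}\label{tm:uniform}
Let $\gamma>d$, let $\phi$ be Mondrian or diffuse, and define $M^*$ by the table
\[
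\begin{array}{l|cc}
 & \beta\le1/2 & \beta>1/2\\ \hline
\text{Mondrian} & (\gamma-d+1)/2 & \gamma-d+1\\
\text{diffuse} & \gamma/(d+1) & \gamma/d
\end{array}
\]
Fix $M<\infty$, and allow constants to depend on $M$.
\begin{itemize}
\item[(a)] If $M>M^*$ and $\lambda\asymp n^{1/(2\beta+\gamma)}$, then $\sup_{\mathcal U_\gamma}\Risk\lesssim r_n$.
\item[(b)] If $M\le M^*$, then $\inf_{\lambda\ge1}\sup_{\mathcal U_\gamma}\Risk\gtrsim r_n(\log n)^{2\beta/(2\beta+\gamma)}$. If $M<M^*$, the logarithmic factor can be replaced by a positive power of $n$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sc:proof_uniform}. As an illustration, take $d=10$, $\gamma=30$, and $\beta=1$. The smallest optimal ensemble has $31$ partitions if the target is arbitrary. If the target is uniform, it has $22$ Mondrian partitions or $4$ isotropic ones.

The thresholds have a geometric explanation. Two nearby parallel cuts make a Mondrian cell thin. A diffuse tessellation has no parallel cuts, and a cell of width $t/\lambda$ has probability only about $t^{d+1}$. Near a face of the cube, the face itself can act as one of the cuts. The layer where this happens has volume of order $1/\lambda$, which exceeds the squared bias $\lambda^{-2\beta}$ exactly when $\beta>1/2$.

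We close with the example studied in \cite{CO}.

\begin{proposition}\label{pr:example}
Let $d=1$ and $n_\mu=0$, let $\mu$ be uniform, and let $\nu$ have density $(\alpha+1)x^\alpha$ for a real $\alpha>1$. Write $\Risk^*$ for the supremum of the risk under Hypotheses \ref{as:sampling} and \ref{as:regression} for this pair. Constants may depend on $\alpha$.
\begin{itemize}
\item[(a)] If $\alpha<M\le\infty$, then $\Risk^*\lesssim\lambda^{-2\beta}+\lambda^\alpha/n$, uniformly in $M$.
\item[(b)] If $M\le\alpha$ and $\beta\le1/2$, the same bound holds.
\item[(c)] If $M\le\alpha$ and $\beta>1/2$, then $\inf_{\lambda\ge1}\Risk^*\gtrsim(n^{-1}\log n)^{2\beta/(2\beta+\alpha)}$.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{sc:proof_example}. Part (a) covers the case $M=\alpha+1$ left open in \cite{CO} and removes all growth in $M$ from their bound. Part (b) shows that an infinite partition-based discrepancy need not spoil the rate.

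\section{Conclusion}

The worst-case risk of a STIT kernel estimator under covariate shift is now known up to constants for every ensemble size and lifetime. Over all shifts of a given severity, the best ensembles are bounded in size and larger than the integrated transfer exponent. With a uniform target, oblique cuts can reduce the required size by a factor close to the dimension. We have not determined the exact rate below the thresholds of Theorem~\ref{tm:uniform}, or the thresholds for directional distributions that are neither Mondrian nor diffuse.

\section{Proof of Theorem \ref{tm:pointwise}}\label{sc:proof_pointwise}

\begin{proof}
Condition on the partitions, and write $p=p(x)$ and $b=b(x)$. If $p=0$, then $S=0$ almost surely and the error is at most $F^2$. Suppose $p>0$. Since $0\le k\le1$, we have $\E S=np$ and $\operatorname{Var}S\le np$. Chebyshev's inequality gives $\Prob[S<np/2]\le1\wedge4/(np)$.

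Given the features as well, the mean squared error is always at most $4F^2+\sigma^2$. When $S\ge np/2$, Jensen's inequality and the bound $\sum_iw_i^2\le\max_iw_i\le1\wedge S^{-1}$ show that it is at most
\[
\frac{2L^2}{np}\sum_ik(x,X_i)\|X_i-x\|^{2\beta}+\sigma^2\Bigl(1\wedge\frac2{np}\Bigr).
\]
The first term has mean $2L^2b$. Adding the two cases proves \eqref{ln:upper}.

For \eqref{ln:lower}, let $N$ be the number of features in $U_x$. The conditional error is $F^2$ if $N=0$, and otherwise it is $\sigma^2\sum_iw_i^2\ge\sigma^2/N$. In both cases it is at least $(F^2\wedge\sigma^2)/(1+N)$. By Jensen's inequality, its mean given the partitions is at least $(F^2\wedge\sigma^2)/(1+n\nu(U_x))$.
\end{proof}

\section{Proofs of Theorem \ref{tm:exact} and Proposition \ref{pr:doubling}}\label{sc:proof_exact}

Throughout this section, $z=\lambda^\gamma/n$ and $m_0=\lceil\gamma\rceil+1\ge2$.

\subsection{Upper Bounds}

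We first find a ball on which a fixed fraction of the partitions agree.

\begin{lemma}\label{lm:radius}
For each $x$ there is a random radius $R$, whose law does not depend on $x$, such that $k(x,\cdot)\ge1/m_0$ on $B(x,R)$ and
\[
\Prob[\lambda R<t]\le(4t)^{(M/2)\vee(M\wedge m_0)}\qquad(0<t<1/4).
\]
\end{lemma}

\begin{proof}
For $M=\infty$, take $R=1/\lambda$ and use (Z2). For finite $M$, let $R_m$ be the distance from $x$ to the boundary of $Z_x^m$, and let $R$ be the $\lceil M/m_0\rceil$th largest of these distances. Then $k(x,\cdot)\ge1/m_0$ on $B(x,R)$.

If $\lambda R<t$, then at least $q=M-\lceil M/m_0\rceil+1$ of the variables $\lambda R_m$ are below $t$. We have $q>M(1-1/m_0)\ge M/2$, so by (Z1) this event has probability at most $2^Mt^q\le(4t)^q$. Finally, $q=M$ if $M\le m_0$. If $M>m_0$, then $q>m_0-1$, and so $q\ge m_0$.
\end{proof}

\paragraph{The discrepancy.} Put $T=1\wedge\lambda R$, so that $p(x)\ge\bnu(B(x,T/\lambda))/m_0$. The law of $T$ does not depend on $x$, so we may integrate over $x$ first. Using Lemma~\ref{lm:radius} and \eqref{ln:psi},
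\[
\Delta\le\E\Bigl[1\wedge\frac{m_0\,\rho_{T/\lambda}}{n}\Bigr]\lesssim\E\bigl[1\wedge zT^{-\gamma}\bigr]\lesssim\int_0^{1/4}(1\wedge zt^{-\gamma})\,t^{(M\wedge m_0)-1}\,dt\asymp\Psi_{M/\gamma}(z).
\]
The constants are uniform because $M\wedge m_0$ takes finitely many values and $m_0>\gamma$.

\paragraph{The spread.} For finite $M$, we have $b(x)\le\max_m\sup_{y\in Z_x^m}\|y-x\|^{2\beta}$. By (Z3),
\begin{equation}\label{ln:crude}
\E[b(x)]\le\E[b(x)^2]^{1/2}\lesssim\bigl(\log(eM)/\lambda\bigr)^{2\beta}.
\end{equation}
This proves the upper bound of Theorem~\ref{tm:exact} when $M\le\lambda$.

For a second bound, let $E=\{\lambda R\ge1/8\}$. This event is certain if $M=\infty$, and otherwise it fails with probability at most $2^{-M/2}$. By \eqref{ln:crude} and the Cauchy--Schwarz inequality, $\E[b(x)\mathbf 1_{E^c}]\lesssim\lambda^{-2\beta}$ uniformly in $M$. On $E$ we have $p(x)\ge\bnu(B(x,1/(8\lambda)))/m_0$. Hence (Z2) gives, for every $r\ge0$,
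\begin{equation}\label{ln:fine}
\E[b(x)]\lesssim\lambda^{-2\beta}+r^{2\beta}+\frac{\int_{\|y-x\|>r}e^{-c_\phi\lambda\|y-x\|}\,\|y-x\|^{2\beta}\,\bnu(dy)}{\bnu(B(x,1/(8\lambda)))}.
\end{equation}
Choose $r=(\gamma+2\beta)\log(e\lambda)/(c_\phi\lambda)$. The numerator is then at most $d\lambda^{-\gamma-2\beta}$, and the reciprocal of the denominator has $\mu$-integral at most $K(8\lambda)^\gamma$. Thus $\E[b(X)]\lesssim(\log(e\lambda)/\lambda)^{2\beta}$ for every $M$. This completes the upper bound of Theorem~\ref{tm:exact}.

For Proposition~\ref{pr:doubling}, take $r=0$ in \eqref{ln:fine} and split the integral at the radii $2^i/(8\lambda)$, $i\ge0$. The fraction is at most $C\lambda^{-2\beta}\sum_i(4D)^ie^{-c2^i}\lesssim\lambda^{-2\beta}$, as required. \qed

\subsection{Lower Bounds}

Let $\mu=\delta_0$. Let $\nu_\gamma$ be the law of $\xi e_1$, where $\Prob[\xi\le t]=t^\gamma$ on $[0,1]$. The pair $(\nu_\gamma,\delta_0)$ has $\rho_r=r^{-\gamma}$. Write $X_i=\xi_ie_1$, $k(t)=k(0,te_1)$, and $\lambda'=\lambda\|e_1\|_\phi$. For finite $M$, convexity of the cells and (Z2) give
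\[
k(t)=M^{-1}\#\{m:T_m>t\},
\]
where the $T_m$ are independent exponential variables of rate $\lambda'$. For every $M$, the function $k$ is nonincreasing, $\E[k(t)]=e^{-\lambda't}$, and
\begin{equation}\label{ln:mass}
\E[k(\xi)]\le\Gamma(\gamma+1)(\lambda')^{-\gamma}\lesssim\lambda^{-\gamma}.
\end{equation}
Steps 1 to 3 use $\nu=\nu_\gamma$ and $f^*\equiv F$. Together they give the second term of the theorem. Step 4 gives the first term.

\paragraph{Step 1: $M\le\gamma$.} We have $\nu(U_0)\le(\max_mT_m)^\gamma$, and the density of $\lambda\max_mT_m$ is at least $ct^{M-1}$ on $(0,1)$. By \eqref{ln:lower} and \eqref{ln:psi}, $\Risk\gtrsim\Psi_{M/\gamma}(z)$.

\paragraph{Step 2: any $M$, with $z\le1$.} Let $S_2=\sum_ik(\xi_i)^2$, so that $\Risk\ge\sigma^2\E[S_2/S^2]$. The number $N$ of $\xi_i$ below $1/\lambda$ is binomial with mean $1/z\ge1$. By the Paley--Zygmund inequality, $N\ge1/(2z)$ with probability at least $1/8$. Since $S_2\ge k(1/\lambda)^2N$ and $k\le1$, independence gives
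\[
\E[S_2^{1/3}]\ge\E[k(1/\lambda)]\,\E[N^{1/3}]\gtrsim z^{-1/3}.
\]
By H\"older's inequality, $\E[S_2^{1/3}]\le\E[S_2/S^2]^{1/3}\,\E[S]^{2/3}$, and $\E[S]\lesssim1/z$ by \eqref{ln:mass}. Therefore $\Risk\gtrsim z$.

\paragraph{Step 3: any $M$, with $z>1$.} Condition on the features, and let $\xi_*=\min_i\xi_i$. If $k(\xi_*)=0$, the error is $F^2$. Given $k(\xi_*)>0$, memorylessness shows that $S/k(\xi_*)$ has mean
\[
\Sigma=\sum_ie^{-\lambda'(\xi_i-\xi_*)}\ge1.
\]
The nearest point has weight $k(\xi_*)/S$, so Jensen's inequality gives $\Risk\gtrsim\E[\Sigma^{-2}]$. As $\Sigma$ is nonincreasing in $\lambda$, it suffices to bound it at $\lambda=n^{1/\gamma}$. With probability at least $1-1/e$ we have $\xi_*\le n^{-1/\gamma}$, and then $\Sigma\le e\sum_ie^{-\lambda'\xi_i}$. The last sum has bounded mean by \eqref{ln:mass}. Thus $\Sigma\le C$ with probability at least $1/2$, and $\Risk\gtrsim1$.

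\paragraph{Step 4: the bias.} Put
\[
t_*=(1\wedge\gamma)\,\frac{\log(e(M\wedge\lambda))}{\lambda}\le1,\qquad\nu=\tfrac12\nu_\gamma+\tfrac12\delta_{t_*e_1},\qquad f^*(y)=c\|y\|^\beta.
\]
For small $c$, this model belongs to $\mathcal D_\gamma$. The mean $\bar k=\E[k(t_*)]$ satisfies $\bar k\ge e^{-1}(M^{-1}\vee\lambda^{-\gamma})$. Hence $\E[k(t_*)^2]\le\bar k^2+\bar k/M\le4\bar k^2$, and the Paley--Zygmund inequality gives $\Prob[k(t_*)\ge\bar k/2]\ge1/16$. Independently, at least $n/2$ features fall on the atom with probability at least $1/2$. So the atom contributes at least $cn\lambda^{-\gamma}$ to $S$ with probability at least $1/32$.

By \eqref{ln:mass} and Markov's inequality, the other features contribute at most $Cn\lambda^{-\gamma}$, except with probability $1/64$. With probability at least $1/64$, the atom therefore carries a fixed fraction of the total weight. On that event the conditional mean of $\hat f(0)$ is at least $ct_*^\beta$, because $f^*\ge0$. Since $f^*(0)=0$, we obtain $\Risk\gtrsim t_*^{2\beta}$. \qed

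\section{Proof of Theorem \ref{tm:uniform}}\label{sc:proof_uniform}

In this section, constants may depend on $M$. Put
\[
j=\begin{cases}1&\text{if $\phi$ is Mondrian,}\\ d&\text{if $\phi$ is diffuse,}\end{cases}\qquad a=\gamma-d+j>j.
\]
Then $M^*=a/(j+1)$ for $\beta\le1/2$, and $M^*=a/j$ for $\beta>1/2$.

\subsection{Sufficient Ensemble Size}

Define the truncated cell $W=Z\cap(-1,1)^d$. For $v\in\{\pm e_1,\dots,\pm e_d\}$, define the half-cell $W^v=W\cap\{y:\langle v,y\rangle<0\}$.

\begin{lemma}\label{lm:moments}
If $M>a/(j+1)$, then $\E[V(W)^{1/M}]<\infty$. If $M>a/j$, then $\E[V(W^v)^{1/M}]<\infty$.
\end{lemma}

\begin{proof}
In the Mondrian case, $W$ is a box with independent side lengths $\ell_i\le2$. Each is the sum of two independent truncated exponential variables, so $\E[\ell_i^{-q}]<\infty$ for $q<2$. In $W^v$, one side is a single truncated exponential variable, whose inverse moments are finite for $q<1$. For either box,
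\[
V^{1/M}\lesssim\sum_i\ell_i^{-a/M}\prod_{l\ne i}\ell_l^{-1/M}.
\]
The claim follows because $a>1$.

In the diffuse case, $a=\gamma$ and $V\lesssim s^{-\gamma}$. Lemma~\ref{lm:thin} shows that $s(W)$ has finite inverse moments of every order below $d+1$, and that $s(W^v)$ has them of every order below $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:uniform}(a)]
By \eqref{ln:upper} and \eqref{ln:crude}, it suffices to show that $\Delta\lesssim\lambda^{-2\beta}+\lambda^\gamma/n$. Let $h=1/\lambda$, and recall that $p(x)\ge\max_m\bnu(Z_x^m)/M$.

Suppose $\beta\le1/2$. The complement of $G=[h,1-h]^d$ in $Q$ has volume at most $2dh\le2d\lambda^{-2\beta}$, and the integrand of $\Delta$ is at most $1$ there. Let $W_1,\dots,W_M$ be independent copies of $W$. For $x\in G$ we have $x+hW_m\subseteq Q$. By \eqref{ln:cell}, Fubini's theorem, and Lemma~\ref{lm:convex},
\[
\int_G\E\Bigl[\frac1{p(x)}\Bigr]dx\lesssim\E\Bigl[\min_m\int_G\frac{dx}{\bnu(x+hW_m)}\Bigr]\lesssim\lambda^\gamma\,\E\bigl[\min_mV(W_m)\bigr]\le\lambda^\gamma\,\E\bigl[V(W)^{1/M}\bigr]^M.
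\]
The last step bounds a minimum by a geometric mean. Lemma~\ref{lm:moments} finishes this case.

Suppose $\beta>1/2$. We now discard only the points within $h$ of two different facets of $Q$. Their volume is at most $Ch^2\le C\lambda^{-2\beta}$. The rest of $Q$ is covered by $2d$ sets $G_v$, where $G_v$ consists of the points of $Q$ at distance at least $h$ from every facet except possibly the one with outer normal $v$. For $x\in G_v$ we have $x+hW^v\subseteq Q$. The same calculation applies with $G_v$ and $W^v$ in place of $G$ and $W$.
\end{proof}

\subsection{Insufficient Ensemble Size}

We begin with a bound that excludes small lifetimes.

\begin{lemma}\label{lm:bias}
Let $\mu$ be uniform and $M<\infty$. For every source and every $\lambda\ge1$, some $f^*$ allowed by Hypothesis~\ref{as:regression} has $\Risk\gtrsim\lambda^{-2\beta}$.
\end{lemma}

\begin{proof}
Take $h=1/(2\lambda)$ and $f^*(x)=c\,\dist(x_1,2h\mathbb Z)^\beta$. The points of $Q$ with $x_1\le1/2$ and $\dist(x_1,2h\mathbb Z)\le h/4$ have volume bounded below. At each of them, $|f^*(x+he_1)-f^*(x)|\gtrsim h^\beta$. By (Z2), the points $x$ and $x+he_1$ share all $M$ cells with probability at least $e^{-M}$. Then $\hat f$ takes the same value at both, so one of the two errors is at least $ch^\beta$. Integrate over $x$.
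\end{proof}

Next we construct sources with a periodic array of sparse regions, in the spirit of the lower bound in \cite{PMW}. Let $1/h$ be a positive integer. We use an interior version and a boundary version:
\begin{align*}
\text{interior:}\quad&A=\{x:(x_1,\dots,x_j)\in h\mathbb Z^j\},&&\varepsilon=1,&&\kappa=j+1;\\
\text{boundary:}\quad&A=\{x:x_1=0,\ (x_2,\dots,x_j)\in h\mathbb Z^{j-1}\},&&\varepsilon=h,&&\kappa=j.
\end{align*}
Let $\delta(x)=\dist(x,A)/h$. For $t\le1/2$, the set $\{x\in Q:\delta(x)<t\}$ has volume $c\,\varepsilon t^j$, where $c$ depends only on $j$ and the version. Define
\[
g(x)=\begin{cases}\varepsilon h^{\gamma-d}\,\delta(x)^a&\delta(x)<1/4,\\ 1&\text{otherwise.}\end{cases}
\]
We have $g\le1$, and $g=1$ on at least half of each cube of the grid of side $h$. Let $\nu$ have density proportional to $g$ on $Q$. This density lies between $g$ and $2g$.

\begin{lemma}\label{lm:member}
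For this source and the uniform target, $\rho_r\le Cr^{-\gamma}$ for all $r\le1$, where $C$ depends only on $d$ and $\gamma$.
\end{lemma}

\begin{proof}
If $r\ge2\sqrt d\,h$, then $B(x,r)$ contains every grid cube that meets $B(x,r/2)\cap Q$. Hence $\nu(B(x,r))\gtrsim r^d$, and $\rho_r\lesssim r^{-d}\le r^{-\gamma}$. Since $\rho_r$ is monotone in $r$, it remains to treat $r\le h/16$.

If $\delta(x)\ge1/2$, then $g=1$ on $B(x,r)\cap Q$, so these points contribute at most $Cr^{-d}$. If $\delta(x)<1/2$, then $\delta\gtrsim\delta(x)\vee(r/h)$ on a fixed fraction of $B(x,r)\cap Q$. This is clear when $\delta(x)\ge2r/h$. Otherwise it holds because the part of the ball within $\zeta r$ of $A$ has volume at most $C\zeta^jr^d$, and we may take $\zeta$ small. Therefore
\[
\nu(B(x,r))\gtrsim r^d\,\varepsilon h^{\gamma-d}\bigl(\delta(x)\vee(r/h)\bigr)^a.
\]
Since $a-j=\gamma-d>0$, these points contribute at most a constant times
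\[
r^{-d}h^{d-\gamma}\int_0^{1/2}\bigl(t\vee(r/h)\bigr)^{-a}\,t^{j-1}\,dt\lesssim r^{-d}h^{d-\gamma}(r/h)^{j-a}=r^{-\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:hard}
Take $h=1/\lceil\lambda\rceil$ and $f^*\equiv F$. In both versions, $\Risk\gtrsim\varepsilon\,\Psi_\theta\bigl(\lambda^\gamma/(n\varepsilon)\bigr)$ with $\theta=(\kappa M+j)/(a+j)$.
\end{lemma}

\begin{proof}
We first choose $\kappa$ disjoint sets of directions $O_i$, each of positive $\phi$-measure. In the Mondrian case, take $\{e_1\}$ and $\{-e_1\}$ for the interior version, and $\{e_1\}$ for the boundary version.

In the diffuse case, choose $v_1,\dots,v_{d+1}\in\supp(\phi)$ such that any $d$ of the vectors $e_1,v_1,\dots,v_{d+1}$ are linearly independent. Independent draws from $\phi$ have this property almost surely. Because $\phi$ is even, we may change the signs of the $v_i$. For the interior version, choose the signs so that $v_1,\dots,v_{d+1}$ positively span $\R^d$. For the boundary version, choose them so that $-e_1,v_1,\dots,v_d$ do. Let $O_i$ be the neighborhoods of the $v_i$ given by \eqref{ln:span}.

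Fix $x\in Q$ with $\delta(x)=t\le t_0$, where $t_0$ is a small constant. Consider the event that the process $\eta$ in \eqref{ln:cell} has a point in each set $O_i\times(0,t)$. In the Mondrian case, also require a point in each of $\{e_l\}\times(0,1)$ and $\{-e_l\}\times(0,1)$ for $l\ge2$. This occurs for all $M$ partitions with probability at least $ct^{\kappa M}$.

In the boundary version, every $y\in Q$ also satisfies $\langle-e_1,y-x\rangle\le x_1\le t/\lambda$. So in all cases the event implies
\[
U_x\cap Q\subseteq\bigl\{y:|y_l-x_l|\le Cth\text{ for }l\le j,\quad|y_l-x_l|\le2h\text{ for }l>j\bigr\}.
\]
On this box $\delta\le C't<1/4$, and hence $\nu(U_x)\lesssim\varepsilon h^\gamma t^{a+j}$. Integrating \eqref{ln:lower} over $x$ gives
\[
\Risk\gtrsim\varepsilon\int_0^{t_0}\Bigl(1\wedge\frac{\lambda^\gamma}{n\varepsilon}\,t^{-(a+j)}\Bigr)t^{\kappa M+j-1}\,dt,
\]
and \eqref{ln:psi} applies.
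\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:uniform}(b)]
Lemma~\ref{lm:bias} and the interior version of Lemma~\ref{lm:hard} give
\[
\sup_{\mathcal U_\gamma}\Risk\gtrsim\lambda^{-2\beta}+(1\wedge\lambda^\gamma/n).
\]
Let $\lambda_*=n^{1/(2\beta+\gamma)}$ and fix a small $\zeta>0$. If $\lambda\notin[\lambda_*n^{-\zeta},\lambda_*n^\zeta]$, this bound already exceeds $r_n$ by a power of $n$.

For $\lambda$ in that interval, use the interior version if $\beta\le1/2$ and the boundary version if $\beta>1/2$. Then $M^*=a/\kappa$, so $\theta\le1$, with strict inequality when $M<M^*$. At $\lambda=\lambda_*$, the argument $\lambda^\gamma/(n\varepsilon)$ has order $\lambda_*^{-2\beta}$ in the first case and $\lambda_*^{1-2\beta}$ in the second. For small $\zeta$, it is therefore at most $Cn^{-c}$ on the whole interval. Lemmas \ref{lm:bias} and \ref{lm:hard} now give
\[
\sup_{\mathcal U_\gamma}\Risk\gtrsim\lambda^{-2\beta}+\frac{\lambda^\gamma H}{n}\gtrsim r_nH^{2\beta/(2\beta+\gamma)},
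\]
where $H=\log n$ if $\theta=1$, and $H=n^{c(1-\theta)}$ if $\theta<1$.
\end{proof}

\begin{remark}\label{rk:minimax}
For completeness, we check by the standard methods \cite[Chapter 2]{Tsybakov} that no estimator beats $r_n$ on either class. The corresponding bound for $d=1$ is in \cite{PMW}. Let $h=1/\lceil n^{1/(2\beta+\gamma)}\rceil$.

For $\mathcal D_\gamma$, use the pair $(\nu_\gamma,\delta_0)$ and the two functions $0$ and $c(h-\|y\|)_+^\beta$. The Kullback--Leibler divergence is at most $Cnh^{2\beta+\gamma}\le C$, so the two-point bound gives a risk of at least $ch^{2\beta}$.

For $\mathcal U_\gamma$, use the interior source with $j=d$, and switch on or off the disjoint bumps $c(h/4-\|y-y_0\|)_+^\beta$ for $y_0\in h\mathbb Z^d\cap Q$. There are at least $h^{-d}$ bumps. Each has squared $L^2(\mu)$ norm of order $h^{2\beta+d}$, and switching it costs divergence at most $Cnh^{2\beta+\gamma}$. Assouad's lemma again gives $ch^{2\beta}$.
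\end{remark}

\section{Proof of Proposition \ref{pr:example}}\label{sc:proof_example}

\begin{proof}
For $x\in[0,1]$ and $r\le1$, we have $\nu(B(x,r))\asymp r(x\vee r)^\alpha$. Thus $\nu$ is doubling and $\rho_r\lesssim r^{-\alpha}$. Part (a) follows from Proposition~\ref{pr:doubling}.

For (b), let $h=1/\lambda$ and discard the points outside $[2h,1-h]$, whose measure is at most $3\lambda^{-2\beta}$. For the other points, $p(x)\gtrsim\nu(Z_x^1)\gtrsim h\ell x^\alpha$, where $\ell$ has the law of $|Z\cap(-1,1)|$ and $\E[\ell^{-1}]<\infty$. They contribute at most $C(nh)^{-1}\int_{2h}^\infty x^{-\alpha}\,dx\lesssim\lambda^\alpha/n$ to $\Delta$. Conclude by \eqref{ln:upper} and \eqref{ln:crude}.

For (c), let $\lambda_0=(n/\log n)^{1/(2\beta+\alpha)}$. If $\lambda\le\lambda_0$, apply Lemma~\ref{lm:bias}. Suppose $\lambda\ge\lambda_0$. For $x\le1/2$, we have $U_x\cap Q\subseteq[0,2x]$ with probability at least $c(1\wedge\lambda_0x)^M$. By \eqref{ln:lower} and \eqref{ln:psi},
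\[
\Risk^*\gtrsim\int_0^{1/(2\lambda_0)}(\lambda_0x)^M\Bigl(1\wedge\frac1{nx^{\alpha+1}}\Bigr)dx\asymp\frac1{\lambda_0}\,\Psi_{\frac{M+1}{\alpha+1}}\Bigl(\frac{\lambda_0^{\alpha+1}}{n}\Bigr).
\]
The index of $\Psi$ is at most $1$, and its argument decays like a power of $n$ because $\beta>1/2$. The right side is therefore at least $c\lambda_0^\alpha\log(n)/n=c\lambda_0^{-2\beta}$.
\end{proof}

\section{Lemma about Thin Cells}

\begin{lemma}\label{lm:thin}
Let $\phi$ be diffuse. For all sufficiently small $t>0$,
\[
\Prob[s(W)<t]\lesssim t^{d+1}\log^d(1/t),\qquad\Prob[s(W^v)<t]\lesssim t^d\log^d(1/t).
\]
\end{lemma}

\begin{proof}
Call the finitely many points $(u_i,\tau_i)\in\eta$ with $\tau_i\le1$ the \emph{random constraints}. For $W^v$, add the \emph{fixed constraint} $(v,0)$.

Suppose the inradius is less than $t\le1/2$. For every $y$ with $\|y\|\le1/2$, the ball $B(y,t)$ lies in $(-1,1)^d$, so it must violate a constraint. That is, $\max_i(\langle u_i,y\rangle-\tau_i)\ge-t$. By the minimax theorem, there is a probability vector $(\omega_i)$ such that $\sum_i\omega_i(\langle u_i,y\rangle-\tau_i)\ge-t$ for all these $y$ simultaneously. Minimizing over $y$ gives
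\begin{equation}\label{ln:certificate}
\tfrac12\Bigl\|\sum_i\omega_iu_i\Bigr\|+\sum_i\omega_i\tau_i\le t.
\end{equation}
By Carath\'eodory's theorem in $\R^{d+1}$, we may assume that the number $J$ of nonzero weights is at most $d+2$.

The largest weight is at least $1/(d+2)$. Since the $u_i$ are unit vectors, \eqref{ln:certificate} shows that the other weights sum to at least $1/(d+2)-2t$. For small $t$, the two largest weights thus exceed a constant $c>0$. Label their constraints $1$ and $2$ in such a way that constraint $1$ is random, and label the others $3,\dots,J$. For $i\ge3$, put
\[
N_i=\lfloor\omega_i/(\omega_2t)\rfloor\in\{0,1,\dots,\lfloor1/t\rfloor\},\qquad\text{and let}\quad\bar u=u_2+t\sum_{i\ge3}N_iu_i.
\]
From \eqref{ln:certificate} we get $\|(\omega_1/\omega_2)u_1+\bar u\|\le Ct$, and $\omega_1/\omega_2\ge c$. We also have $\omega_i\ge cN_it$ for $i\ge3$. Hence $\bar u\ne0$ and
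\begin{equation}\label{ln:tuple}
\Bigl\|u_1+\frac{\bar u}{\|\bar u\|}\Bigr\|\le Ct,\qquad\tau_1,\tau_2\le Ct,\qquad\tau_i\le\frac C{1+N_i}\quad(i\ge3).
\end{equation}

Fix $J$ and $(N_i)$. By the multivariate Mecke formula \cite[Chapter 4]{LP}, the expected number of tuples of distinct points of $\eta$ in a given set is the product intensity measure of that set. Integrate over $u_1$ first. It is confined to a cap of radius $Ct$, whose $\phi$-measure is at most $Ct^{d-1}$. The expected number of tuples of random constraints satisfying \eqref{ln:tuple} is therefore at most
\[
C\,t^{d-1}\cdot t\cdot t\cdot\prod_{i=3}^J\frac1{1+N_i}.
\]
Summing over $(N_i)$ and $J\le d+2$ gives $Ct^{d+1}\log^d(1/t)$, which proves the first bound.

For $W^v$, we must also count tuples in which the fixed constraint occupies one position $i\ge2$. We then do not integrate over $(u_i,\tau_i)$, which removes one factor $t$ or $(1+N_i)^{-1}$ from the product. Each such factor is at least $t/2$, so the bound grows by a factor of at most $C/t$.
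\end{proof}

\end{document}
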